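# Optimal tensor–vector product counts for well-conditioned bilinear least squares problems with small residuals

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how many tensor–vector products are needed to solve a bilinear tensor least squares problem to accuracy $\epsilon$. The problems are small random perturbations of a well-conditioned, nondegenerate problem with comparable dimensions. The noise level $\tau$ is small, and a good starting point is given. As long as the count is below a fixed fraction of the dimension, our upper and lower bounds agree up to an additive constant. The best order of convergence per product is the golden ratio $1.618\ldots$ until the error reaches $\tau$, and the plastic number $1.324\ldots$ afterwards. Staggered Gauss–Newton and Newton iterations attain these orders. The lower bound holds for adaptive randomized methods with unlimited memory, and it applies to Gaussian tensors.

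**KEYWORDS**

bilinear tensor least squares problem, Gauss–Newton method, lower bound, Newton's method, optimal order, tensor–vector product

## 1 | INTRODUCTION

Let $\mathcal A\in\mathbb R^{l\times m\times n}$ and $b\in\mathbb R^l$. We consider the problem

$$\min_{x,y}\|\mathcal A\cdot(x,y)_{2,3}-b\|,\qquad x_0^Tx=1,\tag{1}$$

where the unit vector $x_0$ fixes the scale of the two factors.

Eldén and Ahmadi-Asl [1] solve (1), with a coordinate vector in the constraint, by Gauss–Newton (G-N), variable projection, Newton, and alternating methods. The most expensive operation in their timings is the *product* $\mathcal A\cdot(w)_i$ of the tensor with one vector in mode $i$, whose result is a matrix. A G-N iteration takes two products, and an iteration of each of their other methods takes three. They propose further work on methods with nearly quadratic convergence. We ask how few products any method can use.

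Let $\phi=1.618\ldots$ and $\psi=1.324\ldots$ be the positive roots of $\phi^2=\phi+1$ and $\psi^3=\psi+1$. Define

$$N(\epsilon,\tau)=\begin{cases}\log_\phi\log\dfrac1\epsilon,&\epsilon\ge\tau,\\[2mm]\log_\phi\log\dfrac1\tau+\log_\psi\dfrac{\log\epsilon}{\log\tau},&\epsilon<\tau.\end{cases}\tag{2}$$

Our main result is that $N(\epsilon,\tau)+O(1)$ products are necessary and sufficient to compute the least squares solution to accuracy $\epsilon$ at a small noise level $\tau\ge0$.

The upper bound (Theorem 1) requires a well-conditioned problem and a good starting point. The lower bound (Theorem 2) holds, except with exponentially small probability, for random perturbations of every problem that is *regular* in the sense of Definition 1. It covers methods that use at most a fixed fraction of $l$ products. Some such restriction is necessary, since $\min(m,n)$ products reveal the whole tensor. For Gaussian tensors with comparable dimensions and $l/(m+n)$ large enough, the same count holds when no starting point is supplied (Theorem 3).

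Table 1 compares the resulting orders. In the leading term, the optimal methods use 28% fewer products than G-N and 18% fewer than Newton's method.

**TABLE 1** Order of convergence per product

| | Standard method | Optimum |
|---|---|---|
| Error above the noise level | G-N: $2^{1/2}\approx1.414$ | $\phi\approx1.618$ |
| Error below the noise level | Newton: $2^{1/3}\approx1.260$ | $\psi\approx1.325$ |

Under the same assumptions we obtain two further results. First, a method that never multiplies in mode 1 converges at best linearly below the noise level, with a factor of order $\tau$ per two products. This covers G-N, variable projection, and every acceleration of them that uses only Jacobians. Second, if simultaneous products are counted as one round, then the optimal order per round is 2.

Optimal orders for scalar equations go back to Brent, Winograd, and Wolfe [2] and Kung and Traub [3]. The closest lower bound in high dimension that we know is that of Arjevani, Shamir, and Shiff [4]. It contains a term of order $\log\log(1/\epsilon)$ for deterministic second-order methods on specially constructed convex functions. Yudin and Gasnikov [5] prove lower bounds for G-N-type methods on general nonlinear systems. These results do not give (2), because a bilinear problem is very special, and one product determines its residual on a whole subspace. Query bounds for tensor principal component analysis [6] concern statistical recovery from contractions with two vectors.

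We borrow several ideas. Perturbing an arbitrary instance at random is the model of Spielman and Teng [7]. The fact that the unqueried part of a Gaussian matrix remains Gaussian underlies the matrix–vector lower bounds in [8,9]. Ma and Solomonik [10] reuse stored contractions in tensor decomposition, with an error that is a product of factor increments. The recurrence that produces $\phi$ is familiar from the secant method.

Section 2 describes the problem class, and Section 3 gives the algorithms. In Section 4, we study perturbations that are invisible to the products already computed. The lower bounds are proved in Section 5.

### 1.1 | Notation

Tensor multiplication is written as in [1]. For example, $\mathcal A\cdot(x,y)_{2,3}$ has components $\sum_{j,k}a_{ijk}x_jy_k$. We use the Euclidean norm for vectors and the spectral norm for matrices and tensors. Thus $\|\mathcal A\|$ is the maximum of $\|\mathcal A\cdot(x,y)_{2,3}\|$ over unit vectors. The Frobenius norm is $\|\cdot\|_F$, the $j$th largest singular value is $\sigma_j$, and $B(x,R)$ is a closed ball. A *normalized Gaussian* array has independent $N(0,1/l)$ entries. Arithmetic is exact, and $0<\epsilon\le1/3$.

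## 2 | THE FIRST-ORDER SYSTEM

Put $V_1=\mathbb R^l$, $V_2=x_0^\perp$, $V_3=\mathbb R^n$, and $V=V_1\times V_2\times V_3$. The Jacobian of (1) is $\bar J=(\bar J_x\ \ J_y)$, where $\bar J_x$ is the restriction of $\mathcal A\cdot(y)_3$ to $V_2$, and $J_y=\mathcal A\cdot(x)_2$.

A *reference problem* consists of a tensor $\mathcal A_0$, unit vectors $x_0,y_0$, and $b_0=\mathcal A_0\cdot(x_0,y_0)_{2,3}$.

**Definition 1.** Let $\kappa\ge1$ and $\nu=\lceil l/\kappa\rceil$. The reference problem is *$\kappa$-regular* if, with the Jacobian taken at $(\mathcal A_0,x_0,y_0)$,

- (R1) $\|\mathcal A_0\|\le\kappa$ and $\sigma_{m+n-1}(\bar J)\ge1/\kappa$;
- (R2) $\min(m-1,\,n,\,l-m-n+1)\ge\nu\ge4$ and $\sigma_\nu(\bar J_x^TJ_y)\ge1/\kappa$.

Condition (R2) says that the dimensions are comparable and that the two Jacobian blocks are coupled. The algorithms do not need it. In Sections 2–4, all constants, including those in $O(\cdot)$, depend only on $\kappa$.

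We treat the residual as an independent variable. For $z=(z_1,z_2,z_3)=(r,x,y)$, define

$$g(\mathcal A,z)=\begin{pmatrix}\mathcal A\cdot(x,y)_{2,3}\\(I-x_0x_0^T)\,\mathcal A\cdot(r,y)_{1,3}\\\mathcal A\cdot(r,x)_{1,2}\end{pmatrix},\qquad F(z)=g(\mathcal A,z)-\begin{pmatrix}r+b\\0\\0\end{pmatrix}.$$

With $z_0=(0,x_0,y_0)$, the stationary points of (1) correspond to the zeros of $F$ in $z_0+V$. The derivative $K(z):V\to V$ of $F$ is the matrix in equation (14) of [1]. At the reference problem, it and its inverse are

$$K_0=\begin{pmatrix}-I&\bar J\\\bar J^T&0\end{pmatrix},\qquad G=\begin{pmatrix}-I+\bar J\bar J^+&(\bar J^+)^T\\\bar J^+&(\bar J^T\bar J)^{-1}\end{pmatrix}.\tag{3}$$

Let $D_\delta$ be the set of data with $\|\mathcal A-\mathcal A_0\|\le\delta$ and $\|b-b_0\|\le\delta$.

**Lemma 1.** *Assume (R1). There is $M\ge1$ such that, for sufficiently small $\delta$ and $(\mathcal A,b)\in D_\delta$, the map $F$ has exactly one zero $z=z(\mathcal A,b)$ in $z_0+V$ with $\|z-z_0\|\le M\delta$. It gives a strict local minimizer of (1). If also $(\mathcal A',b')\in D_\delta$, then*

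$$z(\mathcal A',b')-z=\widetilde G\big((b'-b,0,0)-g(\mathcal A'-\mathcal A,z)\big),\qquad\|\widetilde G-G\|=O(\delta).\tag{4}$$

*Proof.* We have $\|G\|=O(1)$ and $\|F(z_0)\|=O(\delta)$. Choose $M$ so that $\|GF(z_0)\|\le M\delta/2$. On the ball of radius $M\delta$ we have $K(z)=K_0+O(\delta)$, so $z\mapsto z-GF(z)$ is a contraction of this ball into itself. At its fixed point, the Hessian of half the squared residual differs from the reference matrix $\bar J^T\bar J$ by $O(\delta)$, and is therefore positive definite.

Let $F'$ and $z'$ belong to the primed data. Since $F'$ is quadratic, $0=F'(z')=F'(z)+\widetilde K(z'-z)$, where $\widetilde K$ is its derivative at $(z+z')/2$. This is (4) with $\widetilde G=\widetilde K^{-1}$. □

We write $z^\star=(r^\star,x^\star,y^\star)=z(\mathcal A,b)$.

## 3 | ALGORITHMS

### 3.1 | Staggered iterations

The *staggered Gauss–Newton method* stores $x$, $y$, and the products $\mathcal A\cdot(x)_2$ and $\mathcal A\cdot(y)_3$. These determine the ordinary G-N iterate $(x^+,y^+)$. The method accepts only one of the two new factors, taking $x^+$ and $y^+$ in turn. Each step therefore needs one new product.

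The *staggered Newton method* stores $r$, $x$, $y$, and the three corresponding products. These determine $z^+=z-K(z)^{-1}F(z)$. The method accepts one of the three components of $z^+$, in cyclic order. Again each step needs one new product. The variable $r$ is not reset to the current residual.

### 3.2 | Convergence rate

**Theorem 1.** *Assume (R1). There are positive constants $\delta_0,\tau_0,C$ with the following property. Let $(\mathcal A,b)\in D_\delta$ with $\delta\le\delta_0$, and let $\|r^\star\|\le3\tau$ with $0\le\tau\le\tau_0$. Starting from $(x_0,y_0)$, one can compute $x^\star$ and $y^\star$ with errors at most $\epsilon$ using*

- *(a) at most $N(\epsilon,\tau)+C$ products;*
- *(b) if $\epsilon<\tau$, at most $\log_\phi\log(1/\tau)+2\log\epsilon/\log(C\tau)+C$ products, none of them in mode 1;*
- *(c) at most $\log_2\log(1/\epsilon)+C$ rounds of three simultaneous products.*

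*Proof.* Put $\rho=3\tau$, and let $e_r,e_x,e_y$ be the norms of the current errors. By bilinearity, the G-N and Newton iterates satisfy, respectively,

$$(x^+,y^+)-(x^\star,y^\star)=\bar J^+\big(\mathcal A\cdot(x^\star-x,y^\star-y)_{2,3}-r^\star\big),$$

$$z^+-z^\star=K(z)^{-1}g(\mathcal A,z^\star-z).$$

Here $\bar J$ is the current Jacobian. If $\bar J^\star$ is the Jacobian at the solution, stationarity gives $\bar J^+r^\star=(\bar J^T\bar J)^{-1}(\bar J-\bar J^\star)^Tr^\star$. Hence there is $\beta\ge1$ such that, while all errors are at most $1/\beta$, the errors of the two iterates are at most

$$\beta(e_xe_y+\rho e_x+\rho e_y)\quad\text{and}\quad\beta\max(e_re_x,\,e_re_y,\,e_xe_y).\tag{5}$$

Choose $\delta_0$ and $\tau_0$ so that the initial errors and $\rho$ are at most $1/(8\beta)$, and $\beta\rho\le\sqrt\tau$. The ordinary Newton method then gives (c).

For staggered G-N, let $e_t$ be the error of the factor accepted in step $t$, and let $e_{-1},e_0$ be the initial errors. By (5), $e_{t+1}\le\beta(e_t+\rho)(e_{t-1}+\rho)$. Induction gives

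$$e_t\le\max\big(2^{-\phi^t}/(4\beta),\ \rho\big).$$

Thus both errors are at most $\max(\epsilon,\rho)$ after $\log_\phi\log(1/\max(\epsilon,\tau))+O(1)$ products. If $\epsilon\ge\rho$, we are done. Otherwise, further steps satisfy $e_{t+1}\le3\beta\rho\max(e_t,e_{t-1})$, which proves (b).

For (a), switch instead to staggered Newton, starting with $r=0$. The three initial errors $e_{-2},e_{-1},e_0$ are at most $\rho$. By (5),

$$e_{t+1}\le\beta\max(e_te_{t-1},\,e_te_{t-2},\,e_{t-1}e_{t-2}).$$

Since $\psi^{t-1}+\psi^{t-2}=\psi^{t+1}$, induction gives $\beta e_t\le\tau^{\psi^t/2}$. Therefore $\log_\psi(\log\epsilon/\log\tau)+O(1)$ further products suffice. □

## 4 | PERTURBATION THEORY

The theory in [1] bounds the sensitivity of the solution from above. We need a bound from below, for perturbations that leave all previous products unchanged. Partition $G$ in (3) into blocks $G_{ij}:V_j\to V_i$.

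**Lemma 2.** *For a $\kappa$-regular problem, $\sigma_\nu(G_{ij})\ge\gamma:=1/(2\kappa^5)$ for all $i,j$.*

*Proof.* The block $-G_{11}$ is an orthogonal projector of rank $l-m-n+1$. Since $\|\bar J\|\le\sqrt2\kappa$, all singular values of $G_{12}$ and $G_{13}$ are at least $1/(\sqrt2\kappa)$. Those of $G_{22}$ and $G_{33}$ are at least $1/(2\kappa^2)$. Finally,

$$G_{23}=-(\bar J_x^T\bar J_x)^{-1}(\bar J_x^TJ_y)\,G_{33},$$

so $\sigma_\nu(G_{23})\ge\kappa^{-2}\kappa^{-1}(2\kappa^2)^{-1}$. The remaining blocks are transposes of these. □

Let $U_i'\subset U_i\subset V_i$ be subspaces with orthogonal projectors $P_i'$ and $P_i$. Suppose that the codimensions of the $U_i'$ in the $V_i$ add up to at most $\nu/4$. Fix $b$ and a translate of $U_1\otimes U_2\otimes U_3$. Let $\mathbb S$ be the set of tensors in this translate with $(\mathcal A,b)\in D_\delta$. Suppressing $b$, put

$$\mu(\mathcal A)=\max_{j<j'}\|P_jz_j(\mathcal A)\|\,\|P_{j'}z_{j'}(\mathcal A)\|.$$

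**Lemma 3.** *Let the reference problem be $\kappa$-regular and $\delta$ sufficiently small. For each $i\in\{1,2,3\}$ there is a subspace $\mathbb L\subset U_1\otimes U_2\otimes U_3$ of dimension at least $\nu/4$ with the following property. For every $\theta>0$, the set*

$$\{\mathcal A\in\mathbb S:\ \|P_i'z_i(\mathcal A)\|<\theta\mu(\mathcal A)\}\tag{6}$$

*meets each translate of $\mathbb L$ in a set of Frobenius diameter at most $8\theta/\gamma$.*

*Proof.* We may assume that $\mathbb S$ contains a tensor $\mathcal A^\circ$. Put $z^\circ=z(\mathcal A^\circ)$ and $\mu^\circ=\mu(\mathcal A^\circ)$. For $\mathcal D\in U_1\otimes U_2\otimes U_3$, the vector $g(\mathcal D,z^\circ)$ depends only on the projections $P_jz_j^\circ$. Its norm is thus at most $\sqrt3\|\mathcal D\|\mu^\circ$. By (4), and because $\mu$ is a Lipschitz function of $z$, all $\mathcal A\in\mathbb S$ satisfy

$$\|z(\mathcal A)-z^\circ\|=O(\delta\mu^\circ),\qquad\mu(\mathcal A)\le2\mu^\circ.\tag{7}$$

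If $\mu^\circ=0$, then (6) is empty. Otherwise, let $j,j'$ attain the maximum in $\mu^\circ$, and let $h$ be the third mode.

By Lemma 2, $\|G_{ih}w\|\ge\gamma\|w\|$ on a subspace of $V_h$ of dimension $\nu$. Let $W$ consist of the vectors in that subspace with

$$w\in U_h,\qquad w\perp z_h^\circ,\qquad G_{ih}w\in U_i'.$$

Then $\dim W\ge\nu-\nu/4-1-\nu/4\ge\nu/4$. Let $\mathcal D_w$ be the rank-one tensor with factor $w$ in mode $h$, and with the unit vectors along $P_jz_j^\circ$ and $P_{j'}z_{j'}^\circ$ in the other modes. Put $\mathbb L=\{\mathcal D_w:w\in W\}$. We have $\|\mathcal D_w\|=\|\mathcal D_w\|_F=\|w\|$.

Block $h$ of $g(\mathcal D_w,z^\circ)$ is $\mu^\circ w$, and the other blocks vanish because $w\perp z_h^\circ$. If $\mathcal A$ and $\mathcal A+\mathcal D_w$ lie in $\mathbb S$, then (4) and (7) give

$$z_i(\mathcal A+\mathcal D_w)-z_i(\mathcal A)=-\mu^\circ G_{ih}w+O(\delta\mu^\circ\|w\|).$$

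For small $\delta$, the projection of this difference onto $U_i'$ has norm at least $\gamma\mu^\circ\|w\|/2$. If both tensors belong to (6), the same norm is less than $4\theta\mu^\circ$, by (7). Hence $\|w\|\le8\theta/\gamma$. □

## 5 | LOWER BOUNDS

### 5.1 | Random problems and methods

Fix a $\kappa$-regular reference problem and $0<\omega\le1/16$. Let

$$\mathcal A=\mathcal A_0+\omega\mathcal Z,\qquad b=\mathcal A\cdot(u,v)_{2,3}+\tau\xi,\tag{8}$$

where $\mathcal Z$, $\xi$, and $(u,v)$ are independent. The first two are normalized Gaussian. The pair $(u,v)$ is uniform on a Borel set $\Omega\subset B(x_0,\omega)\times B(y_0,\omega)$ that fills at least a fraction $\kappa^{-l}$ of this product of balls.

We take $\omega$ small in terms of $\kappa$, so that the preceding results hold with $\delta=16\kappa\omega$. We then take $0\le\tau\le\tau_0$, with $\tau_0\le\omega$ small in terms of $\kappa$ and $\omega$. From now on, $c$ and $C$ are positive constants that depend only on $\kappa$ and $\omega$.

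A *method* knows $b$ and the distribution (8), including $\mathcal A_0,x_0,y_0$. In each of $k$ rounds it chooses one or more pairs $(i,w)$ and receives the products $\mathcal A\cdot(w)_i$. It then returns a vector $\hat x$. Its decisions are arbitrary Borel functions of $b$, the earlier products, and an independent random seed. It is *sequential* if it uses one product per round. Its *error* is the distance from $x^\star$ to $\operatorname{span}\hat x$, so it is free to choose any normalization.

Let $E$ be the event that $\|\mathcal Z\|\le8$ and $\|\xi\|\le3$. Then $\mathbb P(E)\ge1-2e^{-l}$. Indeed, $\|\mathcal Z\|$ is at most twice the maximum of its trilinear form over three $1/6$-nets. There are at most $13^{2l}$ triples, and each value exceeds 4 in modulus with probability at most $2e^{-8l}$. The bound for $\xi$ follows from Gaussian concentration.

On $E$, both $(\mathcal A,b)$ and $(\mathcal A,b-\tau\xi)$ belong to $D_\delta$. The solution for the latter data is $\tilde z=(0,u/\zeta,\zeta v)$, where $\zeta=x_0^Tu\in[1/2,2]$. By (4), for some constant $C_1\ge1$,

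$$z^\star-\tilde z=\widetilde G(\tau\xi,0,0),\qquad\|z^\star-\tilde z\|\le C_1\tau.\tag{9}$$

We also need a small-ball estimate. If $w$ is Gaussian in $\mathbb R^d$ with covariance $(s^2/l)I$, then every ball $B$ of radius $R$ satisfies

$$\mathbb P(w\in B)\le\big(R\sqrt{el/d}\,/s\big)^d.\tag{10}$$

This follows by multiplying the maximal density by the volume bound $(2\pi e/d)^{d/2}R^d$.

**Lemma 4.** *With probability at least $1-3e^{-l}$, the pair $(x^\star,y^\star)$ is, up to scaling, the unique global minimizer of $\|\mathcal A\cdot(x,y)_{2,3}-b\|$.*

The proof is given in Appendix A.

### 5.2 | The progress made in one round

In this subsection, $\tau>0$ and the method is deterministic, with at most $\nu/4-1$ products. We add a round $k+1$ that multiplies by $\hat x$ in mode 2.

Let $U_i^t$ consist of the vectors in $V_i$ that are orthogonal to all vectors used in mode $i$ in the first $t$ rounds. The three codimensions add up to at most $\nu/4$. Let $P_i^t$ be the orthogonal projectors onto these spaces, and put

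$$\Pi_t=P_1^t\otimes P_2^t\otimes P_3^t,\qquad\mathcal B_t=\mathcal A-\omega\Pi_t\mathcal Z.$$

Let $\mathscr F_t$ be the $\sigma$-field generated by $b,\mathcal B_0,\dots,\mathcal B_t$. The products in the first $t$ rounds are the same for $\mathcal A$ and $\mathcal B_t$. Hence the spaces $U_i^{t+1}$ are determined by $\mathscr F_t$.

**Lemma 5.** *Given $\mathscr F_t$, the triple $(u,v,\mathcal Y)$ with $\mathcal Y=\Pi_t\mathcal Z$ has a density on $\Omega\times\operatorname{range}\Pi_t$ proportional to*

$$\exp\Big(-\frac l2\|\mathcal Y\|_F^2-\frac l{2\tau^2}\|b-(\mathcal B_t+\omega\mathcal Y)\cdot(u,v)_{2,3}\|^2\Big).\tag{11}$$

*This holds for any $\Omega$ of finite positive volume.*

*Proof.* First let $b$ be a normalized Gaussian vector independent of $\mathcal Z,u,v$. Under this auxiliary law, given $\mathscr F_t$, the tensor $\Pi_t\mathcal Z$ is normalized Gaussian in the range of $\Pi_t$ and independent of the uniform pair $(u,v)$. This follows by induction. The projector $\Pi_{t+1}$ is determined by $\mathscr F_t$, and the newly revealed part $(\Pi_t-\Pi_{t+1})\mathcal Z$ is conditionally independent of $\Pi_{t+1}\mathcal Z$.

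The density of the true law with respect to the auxiliary law is a function of $b$ times $\exp(-l\|b-\mathcal A\cdot(u,v)_{2,3}\|^2/(2\tau^2))$. Bayes' formula gives (11). □

We measure progress towards $(u,v)$ and towards $z^\star$ by

$$a_2^t=\|P_2^tu\|,\qquad a_3^t=\|P_3^tv\|,\qquad p_t=a_2^ta_3^t,$$

$$d_i^t=\|P_i^tz_i^\star\|,\qquad\mu_t=\max_{i<j}d_i^td_j^t.$$

All these quantities are nonincreasing in $t$. The error of the method is at least $d_2^{k+1}$.

**Proposition 1.** *There is a constant $\theta\in(0,1)$ such that, for $i=2,3$ and $0\le t\le k$,*

$$\mathbb P\big(E\cap\{a_i^{t+1}<\theta p_t\}\big)\le e^{-l}.$$

*Proof.* We treat $i=2$. For $i=3$, exchange the roles of $u$ and $v$.

Let $(u,v)$ instead be uniform on $B(x_0,1)\times B(y_0,1)$, keeping the same method. The original law is recovered by conditioning on $\Omega$, which has probability at least $(\omega/\kappa)^l$. Since $\nu\ge l/\kappa$, it suffices to prove under the new law that, for $\theta\le\omega/3$,

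$$\mathbb P\big(E\cap\{(u,v)\in\Omega\}\cap\{a_2^{t+1}<\theta p_t\}\big)\le C^l(3\theta/\omega)^{\nu/2}.\tag{12}$$

Condition on $\mathscr F_t$ and $v$. Define

$$h(u)=b-\mathcal B_t\cdot(u,v)_{2,3},\qquad\lambda(u)=\omega\|P_2^tu\|\,\|P_3^tv\|,\qquad s(u)^2=\tau^2+\lambda(u)^2.$$

Integrating $\mathcal Y$ out of (11) shows that $u$ has a density on $B(x_0,1)$ proportional to

$$q(u)=s(u)^{-\dim U_1^t}\exp\Big(-\frac{l\|P_1^th(u)\|^2}{2s(u)^2}-\frac{l\|(I-P_1^t)h(u)\|^2}{2\tau^2}\Big).$$

On the event in (12), we have $\|\mathcal B_t\|\le\kappa+1$ and

$$(u,v)\in\Omega,\qquad\|h(u)\|\le8\lambda(u)+3\tau\le9s(u),\qquad\|P_2^{t+1}u\|<\frac\theta\omega\lambda(u).\tag{13}$$

Consider the subspace

$$S=\{w\in U_2^{t+1}:\ (I-P_1^t)\,\mathcal B_t\cdot(w,v)_{2,3}=0\}.$$

Its dimension is at least $\nu-\nu/4$. Condition also on the component of $u$ orthogonal to $S$. We may assume that $\|\mathcal B_t\|\le\kappa+1$ and that the resulting affine space contains a point $u^\circ$ satisfying (13), since otherwise the conditional probability is zero. Put $\lambda^\circ=\lambda(u^\circ)$. Then $0<\lambda^\circ\le4\omega$, and $\lambda$ has Lipschitz constant at most $2\omega\le1/8$.

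The ball $\{u^\circ+w:w\in S,\ \|w\|\le\lambda^\circ\}$ lies in $B(x_0,1)$. On this ball, $s$ is within a factor 2 of $s(u^\circ)$, we have $\|h\|\le Cs$, and $(I-P_1^t)h$ is constant. Therefore $q$ varies on it by a factor of at most $C^l$.

If $w\in S$ and $u^\circ+w$ also satisfies (13), then

$$\|w\|=\|P_2^{t+1}w\|<\frac\theta\omega\big(2\lambda^\circ+\|w\|/8\big),$$

so $\|w\|\le(3\theta/\omega)\lambda^\circ$. Comparing the volumes of the two balls in $S$ gives (12). □

Proposition 1 limits the progress towards $z^\star$ only above the noise level. Below it, we use Lemma 3.

**Proposition 2.** *For every $\Lambda\ge1$ there is $\theta'\in(0,1)$, depending only on $\Lambda,\kappa,\omega$, such that, for $i=1,2,3$ and $0\le t\le k$,*

$$\mathbb P\big(E\cap\{p_t\le\Lambda\tau\}\cap\{d_i^{t+1}<\theta'\mu_t\}\big)\le e^{-l}.$$

*Proof.* Condition on $\mathscr F_t,u,v$, and assume $p_t\le\Lambda\tau$. On the range of $\Pi_t$, with the Frobenius norm, the map $\mathcal Y\mapsto\mathcal Y\cdot(u,v)_{2,3}$ has norm at most $p_t$. By (11), $\mathcal Y$ is Gaussian with inverse covariance at most $l(1+\Lambda^2)I$. Thus $\mathcal A$ is Gaussian on a translate of this range, with covariance at least $(s^2/l)I$, where $s=\omega/\sqrt{1+\Lambda^2}$.

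Apply Lemma 3 with $U_j=U_j^t$ and $U_j'=U_j^{t+1}$. In distribution, $\mathcal A$ is a sum of two independent tensors, one of which is Gaussian on $\mathbb L$ with covariance $(s^2/l)I$. Given the other summand, the event confines this one to a ball of radius $8\theta'/\gamma$. By (10), its probability is at most

$$\big(16\theta'\sqrt{e\kappa}/(\gamma s)\big)^{\dim\mathbb L}.$$

Since $\dim\mathbb L\ge l/(4\kappa)$, this is at most $e^{-l}$ for small $\theta'$. □

### 5.3 | The number of products

**Theorem 2.** *Consider (8) with a $\kappa$-regular reference problem, $0<\omega\le\omega_0(\kappa)$, and $0\le\tau\le\tau_0(\kappa,\omega)$. Let a method use at most $\nu/4-1$ products in $k$ rounds. Its error is at most $\epsilon$ with probability at most $Ce^{-cl}$ in each of the following cases:*

- *(a) the method is sequential, and $k\le N(\epsilon,\tau)-C$;*
- *(b) the method is sequential and uses no product in mode 1, $\epsilon<\tau$, and $k\le\log_\phi\log(1/\tau)+2\log\epsilon/\log(\tau/C)-C$;*
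- *(c) $k\le\log_2\log(1/\epsilon)-C$.*

*Proof.* By conditioning on the seed, we may assume that the method is deterministic. We assume $\tau>0$ here and treat $\tau=0$ in Appendix B. Take $\Lambda=4C_1/\theta$ in Proposition 2. By a union bound, outside an event of probability $Ce^{-cl}$, the event $E$ occurs and, for all $t\le k$,

$$\min(a_2^{t+1},a_3^{t+1})\ge\theta p_t,\tag{14}$$

$$\min_id_i^{t+1}\ge\theta'\mu_t\quad\text{whenever }p_t\le\Lambda\tau.\tag{15}$$

We may also assume that

$$p_0\ge c,\qquad\|r^\star\|\ge c\tau.\tag{16}$$

For the first inequality, $a_3^0=\|v\|\ge1/2$, and a volume comparison gives $\mathbb P(a_2^0<\eta\omega)\le\kappa^lm\eta^{m-1}$. This is at most $e^{-l}$ for a small constant $\eta$. For the second, (9) gives $\|r^\star\|\ge\tau(\|G_{11}\xi\|-O(\delta))$, with an implied constant depending only on $\kappa$. By (10), $\|G_{11}\xi\|\ge1/(2\sqrt\kappa)$ except with probability $(\sqrt e/2)^\nu$.

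Suppose that (14)–(16) hold and that the error is at most $\epsilon$. We derive lower bounds for $k$.

*The transition time.* Let $T$ be the first $t\le k$ with $p_t\le\Lambda\tau$, and let $T=k+1$ if there is none. For small $\tau_0$, (16) gives $T\ge1$. By (14), $a_i^T\ge\theta p_{T-1}>4C_1\tau$ for $i=2,3$. Hence (9) yields

$$d_i^T\ge a_i^T/2-C_1\tau\ge\theta p_{T-1}/4>\tau,\qquad i=2,3.\tag{17}$$

*Case (a), above the noise level.* Let $2\le t\le k$. One of the modes $j\in\{2,3\}$ is unused in round $t$, so $a_j^t=a_j^{t-1}\ge\theta p_{t-2}$. The other factor of $p_t$ is at least $\theta p_{t-1}$. Therefore

$$\theta^2p_t\ge(\theta^2p_{t-1})(\theta^2p_{t-2}).$$

Together with $p_0\ge c$ and $p_1\ge\theta^2p_0^2$, this gives $p_t\ge\exp(-C\phi^t)$.

If $T=k+1$, then (17) gives both $\epsilon>\tau$ and $\epsilon\ge\exp(-C\phi^k)$. Hence $k\ge N(\epsilon,\tau)-C$. If $T\le k$, then $p_T\le\Lambda\tau$ gives

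$$T\ge\log_\phi\log(1/\tau)-C.\tag{18}$$

*Case (a), below the noise level.* Let $T\le k$. For $t\ge T$, inequality (15) applies and gives $\mu_{t+1}\ge(\theta'\mu_t)^2$. Also $\mu_T\ge\tau^2$ by (17). Thus $\mu_t\ge\tau^C$ for $T\le t\le\min(T+2,k)$.

Let $T+3\le t\le k$. Two modes are unused in round $t$, and one of them is also unused in round $t-1$. Call the latter $i$ and the other $j$. By (15),

$$d_i^t=d_i^{t-2}\ge\theta'\mu_{t-3},\qquad d_j^t=d_j^{t-1}\ge\theta'\mu_{t-2}.$$

Consequently,

$$\theta'^2\mu_t\ge(\theta'^2\mu_{t-2})(\theta'^2\mu_{t-3}).$$

Induction now gives $\epsilon\ge d_2^{k+1}\ge\theta'\mu_k\ge\tau^{C\psi^{k-T}}$. So $k-T$ is nonnegative and at least $\log_\psi(\log\epsilon/\log\tau)-C$. With (18), we obtain $k\ge N(\epsilon,\tau)-C$.

*Case (b).* Since $\epsilon<\tau$, (17) forces $T\le k$, and (18) holds. Mode 1 is never used, so $d_1^t=\|r^\star\|\ge c\tau$. For $T+2\le t\le k$, one of the modes 2 and 3 is unused in round $t$, and (15) gives $\mu_t\ge c\tau\theta'\mu_{t-2}$. Starting from $\mu_T\ge\tau^2$ and $\mu_{T+1}\ge\theta'^2\tau^4$, we obtain

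$$\epsilon\ge\theta'\mu_k\ge(\tau/C)^{(k-T)/2+5}.$$

With (18), this gives the required bound for $k$.

*Case (c).* We still have $p_{t+1}\ge(\theta p_t)^2$, and $\mu_{t+1}\ge(\theta'\mu_t)^2$ for $t\ge T$. The argument for (a) therefore applies with both $\phi$ and $\psi$ replaced by 2. Both lines of (2) then become $\log_2\log(1/\epsilon)$.

In each case, the bound for $k$ contradicts the hypothesis once the constant in the theorem is large enough. □

By Lemma 4, $\|r^\star\|\le\|\tau\xi\|\le3\tau$ with high probability. Thus Theorem 1 applies to the same problems, and each of its parts matches the corresponding part of Theorem 2.

### 5.4 | Gaussian tensors

In Test 2 of [1], $\mathcal A$ has independent $N(0,1)$ entries, and $u,v$ have independent entries that are uniform in $[0,1]$. We use this model, and add independent $N(0,\tau^2mn/9)$ noise to each entry of $\mathcal A\cdot(u,v)_{2,3}$. The relative noise level is then close to $\tau$, whereas in [1] the noise is rescaled to make it exactly $\tau$. The error is now the sine of the angle between $\hat x$ and the $x$ factor of the global minimizer.

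**Theorem 3.** *Let $\alpha>0$ and $\min(m-1,n,l-m-n+1)\ge\alpha l$. There are positive $\tau_0,c,C$, depending only on $\alpha$, such that the following holds for $0\le\tau\le\tau_0$.*

- *(i) The three lower bounds of Theorem 2 hold for methods that use at most $cl$ products.*
- *(ii) If also $l\ge C_0(m+n)$, where $C_0$ is an absolute constant, then error $\epsilon$ can be reached with $N(\epsilon,\tau)+C$ products and no given starting point, with probability at least $1-Ce^{-cl}$.*

*Proof.* All statements below hold except with probability $Ce^{-cl}$, so we may assume that $l$ is large. We use the following fact [11, Theorem II.13]. The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.

(i) Cut the two unit cubes into subcubes of side $1/Q$, where $Q$ is a large integer, and put $\omega=3/(2Q)$. Write

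$$\mathcal A/\sqrt l=\mathcal A_0+\omega\mathcal Z,\qquad\mathcal A_0=\sqrt{1-\omega^2}\,\mathcal Z_0,$$

with independent normalized Gaussian tensors $\mathcal Z_0,\mathcal Z$. Give the method $\mathcal A_0$ and the centers $u_c,v_c$ of the subcubes containing $u,v$, and condition on these. By Hoeffding's inequality, $\sqrt m/3\le\|u_c\|\le\sqrt m$ and $\sqrt n/3\le\|v_c\|\le\sqrt n$.

Put $x_0=u_c/\|u_c\|$ and $y_0=v_c/\|v_c\|$. Divide $u$, $v$, and $b$ by $\|u_c\|$, $\|v_c\|$, and $\sqrt l\|u_c\|\|v_c\|$, respectively. The scaled subcubes lie in $B(x_0,\omega)$ and $B(y_0,\omega)$ and fill fractions at least $7^{-m}$ and $7^{-n}$ of them. We obtain (8), with a noise level between $\tau/3$ and $3\tau$. This change of level, and the change of error measure, affect only the constants.

It remains to verify regularity with $\kappa$ independent of $Q$. We have $\|\mathcal A_0\|\le8$. The map $(s,t)\mapsto sy_0^T+x_0t^T$ is an isometry on $V_2\times V_3$. Hence, in orthonormal bases, $\bar J$ has independent Gaussian entries of variance $(1-\omega^2)/l$. Its smallest singular value is thus bounded below in terms of $\alpha$.

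Let $J_y=Q_yR_y$ be a thin QR decomposition. Then $\bar J_x^TQ_y$ is an $(m-1)\times n$ Gaussian matrix with the same variance. The smallest singular value of its first $\lceil\alpha l/4\rceil$ columns is also bounded below in terms of $\alpha$. Since $\bar J_x^TJ_y=(\bar J_x^TQ_y)R_y$, (R2) follows for a large $\kappa=\kappa(\alpha)$. Now choose $Q$ so that $\omega\le\omega_0(\kappa)$.

(ii) Divide $\mathcal A$, $u$, and $v$ by $\sqrt l$, $\sqrt{m/3}$, and $\sqrt{n/3}$, and scale $b$ accordingly. The norms of $u$ and $v$ are then within any fixed tolerance of 1. Let $\hat u,\hat v$ be the corresponding unit vectors, and write

$$\mathcal A=a\otimes\hat u\otimes\hat v+\mathcal A',\qquad a=\mathcal A\cdot(\hat u,\hat v)_{2,3}.$$

Given $u,v$, the tensor $\mathcal A'$ is independent of $b$. Thus $\mathcal A'\cdot(b)_1$ is conditionally a Gaussian matrix with entry variance $\|b\|^2/l$, with its $\hat u\hat v^T$ component removed. One product therefore gives

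$$\mathcal A\cdot(b)_1=(a^Tb)\,\hat u\hat v^T+O\big(\sqrt{(m+n)/l}\big),\qquad a^Tb\ge1/2,$$

with an absolute implied constant. This is the usual spectral initialization. The leading singular vectors $(x_0,y_0)$ of this matrix are within $O(C_0^{-1/2})$ of $\pm(\hat u,\hat v)$.

At $(\mathcal A,\hat u,\hat v)$, the smallest singular value of the Jacobian is at least $1/4$. For large $C_0$, the reference problem $(\mathcal A,x_0,y_0)$ thus satisfies (R1) with $\kappa=8$, and $\|b-b_0\|\le\delta_0$. By Lemma 4 and (9), applied as in (i), the global minimizer has $\|xy^T-uv^T\|\le C\tau$ and residual norm at most $3\tau$. For large $C_0$ and small $\tau_0$, its rescaling is therefore the zero in Lemma 1 for this reference problem. Theorem 1(a) completes the proof. □

## 6 | CONCLUSIONS AND FUTURE WORK

For the problems considered here, the product counts of the G-N and Newton methods in [1] can be reduced by accepting one block of the iterate at a time. Within the range of Theorem 2, no use of memory, randomization, variable projection, or constraint selection improves the resulting count by more than an additive constant. In that range, the mode-1 product used by Newton's method is also necessary for superlinear convergence below the noise level.

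The results concern product counts, and we have made no timing experiments. The staggered methods solve one matrix problem per product, so their advantage depends on the products being the dominant cost. The constants are not explicit. In particular, Theorem 3(i) covers the proportions $5:2:2$ used in [1], but we do not claim that the noise levels used there are below $\tau_0$.

The lower bounds use unstructured perturbations, and they do not cover the structured tensors of Hammerstein identification. The optimal count for such tensors and its dependence on the condition number remain open.

## APPENDIX A: PROOF OF LEMMA 4

Condition on $u,v$. Regard $\mathcal A$ as a linear map on matrices, with $\mathcal A(xy^T)=\mathcal A\cdot(x,y)_{2,3}$. Let

$$\mathbb X=\left\{\frac{xy^T-uv^T}{\|xy^T-uv^T\|_F}:\ \|xy^T-uv^T\|_F\ge\omega\right\}.$$

Every element has the form $x'y'^T-s\,uv^T$ with $\|x'\|,\|y'\|,|s|\le C$. For $\eta<1$, the set $\mathbb X$ therefore contains a Frobenius $\eta$-net of size at most $(C/\eta)^{m+n+1}$.

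Differences of elements of $\mathbb X$ have rank at most 3. On $E$, if $\|\mathcal A(X)\|\le\eta$ for some $X\in\mathbb X$, then $\|\mathcal A(X')\|\le C\eta$ for some net point $X'$. For fixed $X'$, the vector $\mathcal A(X')$ is Gaussian with covariance $(\omega^2/l)I$. By (10), the probability of this event is at most

$$(C/\eta)^{m+n+1}(C\eta)^l\le C^l\eta^{\nu-2}.$$

Choose a constant $\eta$ that makes this at most $e^{-l}$, and let $6\tau_0\le\eta\omega$.

On $E$ and outside this event, every pair with residual norm at most $3\tau$ satisfies $\|\mathcal A(xy^T-uv^T)\|\le6\tau$, and hence $\|xy^T-uv^T\|_F<\omega$. It follows that $\|xy^T-x_0y_0^T\|_F\le4\omega$. In particular, $x_0^Tx\ne0$. After scaling to $x_0^Tx=1$,

$$\|y-y_0\|^2+\|x-x_0\|^2\|y\|^2\le16\omega^2,$$

so $\|y-y_0\|\le4\omega$ and $\|x-x_0\|\le6\omega$.

The set of these scaled pairs is compact and contains $(u/\zeta,\zeta v)$. Thus a global minimizer exists, and every global minimizer gives a zero of $F$ within $13\omega\le\delta$ of $z_0$. By Lemma 1, this zero is $z^\star$. □

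## APPENDIX B: THEOREM 2 FOR $\tau=0$

Only (a) and (c) are relevant. We may assume $\epsilon\le1/6$, since otherwise they are vacuous for large $C$. Fix a deterministic method and $\eta>0$.

The method makes $k+1$ decisions, counting its output. Each is a Borel function on a finite disjoint union of Euclidean spaces, one for each pattern of earlier modes. By Lusin's theorem, each decision has a continuous restriction to a compact set that contains its input with probability at least $1-\eta$ when $\tau=0$.

In each Euclidean space that meets this compact set, compose the decision with a Borel nearest-point map onto the set. The new decision agrees with the old one on the compact set and is continuous at each of its points. The new method obeys the same limits on rounds and products.

Run the new method with the same $\mathcal Z,u,v,\xi$, and let $\tau\downarrow0$. Outside an event of probability $(k+1)\eta$, induction over the rounds shows that its output tends to the output of the original method at $\tau=0$. On $E$, the solution also converges, by (9). If the original error is at most $\epsilon$, the new error is therefore eventually less than $2\epsilon$.

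For $\tau\le\epsilon$, we have $N(2\epsilon,\tau)=N(\epsilon,0)+O(1)$. The bound in (c) also changes by $O(1)$. By Fatou's lemma and the case $\tau>0$, the original method succeeds with probability at most $(k+1)\eta+Ce^{-cl}$. Letting $\eta\to0$ completes the proof. □
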